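# Consensus in Plug-and-Play Networks with Unknown Passivity Shortages: A Universal Link and Its Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies input–output consensus of heterogeneous scalar input feedforward passive (IFP) systems on undirected graphs, when neither the passivity indices nor the graph is known. We show that a single one-state law, installed on every link and driven only by that link's noisy measurement, gives finite-gain consensus in every such network under arbitrary plugging and unplugging. No interface condition is needed, and the noise gain is arbitrarily close to one for networks of every size. We then find the exact cost of not knowing the indices. Suppose the worst-case transient over all IFP systems with shortage $s$ and unit initial storage must be $O(s^m)$. Among all causal laws used identically on at most $p$ non-communicating links, the optimal noise gain is infinite if $m\le1$. If $m>1$, it is an explicit constant of order $p^{1/(4m-2)}$, and a power-law link is optimal. Weaker estimates are proved for subnetworks that keep their static couplings, and for strongly connected directed graphs with constant delays and one extra transmitted scalar.

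## I. Introduction

Large engineered networks are assembled over time from parts that were designed separately. The aim of plug-and-play control is that a device, or a whole subnetwork, can be attached without a new analysis of the entire system. Ideally, one standard connector would suffice and nothing would have to be checked.

For consensus, passive systems come close to this ideal, since any strictly passive diffusive coupling synchronises them [6]. Lags and delays usually destroy passivity but leave the system input feedforward passive (IFP). IFP systems synchronise if the coupling is weak enough. This was shown for strongly connected graphs in [3], and related gain conditions appear in [2], [4], [5].

Su, Khong and Su [1] used this mechanism to obtain interface conditions for joining two subnetworks with nonlinear couplings and noise. They left more general interfaces and multiple subnetworks to future work. Their conditions, like those above, require numerical passivity indices. These may be unavailable: for a delayed integrator, knowing the index amounts to knowing the delay.

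Adaptation is the natural remedy. Established adaptive consensus protocols are designed to find a sufficiently strong coupling [8]–[10], whereas a shortage of input passivity calls for a weak one. Decreasing gains are known from adaptive low-gain regulation [11] and from consensus under random noise [12]. The idea of dividing a step size by a function of the accumulated squared error is that of AdaGrad [13], [14], and our link law borrows it. To our knowledge, these works give neither a finite noise gain for networks of unknown IFP systems nor a lower bound over all link laws.

This paper provides both. Theorem 1 shows that if every link adapts, the consensus property of [1] holds without any condition on the values of the indices, the degrees or the interfaces. Theorems 2 and 3 determine the exact trade-off between noise gain, network size and transient for identical non-communicating links. The optimal gain diverges as the exponent of the link law approaches the AdaGrad value $1/2$. Theorem 4 treats adaptation at the interfaces only, and Theorem 5 treats directed graphs with delays.

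## II. Notation and Preliminaries

Let $\mathbf L_{2e}$ be the space of locally square integrable signals on $[0,\infty)$. Write $\langle u,y\rangle_T=\int_0^Tu^\top y\,dt$, $\|u\|_T^2=\langle u,u\rangle_T$ and $(r)_+=\max\{r,0\}$. An operator is causal if its output on $[0,T]$ depends only on its input on $[0,T]$. The constant signal with value one is denoted by $\mathbf 1$.

**Definition 1.** A causal operator $H:\mathbf L_{2e}\to\mathbf L_{2e}$ is IFP with constants $\nu,\delta\in\mathbb R$ if
$$\langle u,Hu\rangle_T\ge\nu\|u\|_T^2+\delta\qquad\forall u\in\mathbf L_{2e},\ \forall T\ge0 .$$
For $s\ge0$, let $\mathcal H_s$ be the class of scalar operators satisfying this with $\nu=-s$ and $\delta=-1$.

Thus $s$ bounds the shortage of passivity, and the members of $\mathcal H_0$ are passive. As in [1], operators may be nonlinear and time-varying.

An undirected graph with $n$ nodes and $p$ links has an incidence matrix $D\in\mathbb R^{n\times p}$. Column $k$ has the entries $+1$ and $-1$ at the two ends of link $k$. The degree of node $i$ is $r_i$.

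The following two lemmas are proved in the Appendix. The first converts an angle estimate into a gain. The second realises a prescribed trajectory by an IFP system.

**Lemma 1.** Let $v,e,z$ belong to a real inner product space, and let $\lambda\ge1$ and $0\le\eta<1$. Suppose that
$$\langle v,e\rangle>0,\qquad \|v\|\|e\|\le\lambda\langle v,e\rangle,\qquad \langle v,z\rangle\le\eta\langle v,e\rangle .$$
Then $\|z\|\le\frac{\lambda+\eta}{1-\eta}\|e-z\|$.

**Lemma 2.** Let $s\ge0$, and let $u^*,y^*\in\mathbf L_{2e}$ be scalar signals with $\langle u^*,y^*\rangle_t+s\|u^*\|_t^2\ge-\frac12$ for all $t\ge0$. Then $Hu^*=y^*$ for some $H\in\mathcal H_s$.

## III. Problem Description

Consider scalar systems $y_i=H_iu_i$, $i=1,\dots,n$, each IFP with unknown constants $\nu_i,\delta_i$. Let $U,Y,W$ stack the inputs, the outputs and the noises $w_i\in\mathbf L_{2e}$.

The graph contains all $p$ links that are ever used. A measurable function $\chi_k(t)\in\{0,1\}$ indicates whether link $k$ is plugged in, and $D_\chi=D\,\mathrm{diag}\{\chi_k\}$. This covers any number of subnetworks joining and separating through any interfaces. For a *fixed* graph, $\chi_k\equiv1$. Define
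$$Z=D_\chi^\top Y,\qquad \Omega=D_\chi^\top W,\qquad E=Z+\Omega,\qquad U=-D_\chi V. \tag{1}$$
Link $k$ measures the entry $e_k$ of $E$ and produces the entry $v_k$ of $V$. As in [1], all statements concern closed-loop solutions in $\mathbf L_{2e}$.

**Definition 2.** The network achieves input–output (IO) consensus with gain $\rho$ and transient $\sigma$ if every solution satisfies
$$\|Z\|_T\le\rho\|\Omega\|_T+\sigma\qquad\forall T\ge0. \tag{2}$$

For a fixed connected graph this is the definition in [1]. The links there are static, $v_k=\phi_k(e_k)$, with $\phi_k$ odd and
$$0<\underline\alpha\le\phi_k(r)/r\le\overline\alpha_k\le\overline\alpha\qquad(r\ne0).$$
We add one state to each link:
$$v_k=g(x_k)\,\phi_k(e_k),\qquad \dot x_k=e_k^2,\qquad x_k(0)=0. \tag{3}$$
Here $g:[0,\infty)\to(0,1]$ is continuous and decreasing. A designer who is free to choose $\phi_k$ takes the identity. We put
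$$\kappa=\overline\alpha/\underline\alpha,\qquad \beta=\max_{\text{links }(i,j)}\big(r_i(-\nu_i)_++r_j(-\nu_j)_+\big),\qquad \Delta=\sum_i|\delta_i| .$$
None of these numbers is known to the links.

To compare (3) with all alternatives, call any odd causal operator $\Phi:\mathbf L_{2e}\to\mathbf L_{2e}$ a *link law*. It is used as $v_k=\Phi e_k$. It may be nonlinear or time-varying and may have unlimited memory.

**Definition 3.** For $m>0$, let $\rho^\star(p,m)$ be the infimum of the numbers $\rho$ for which some link law $\Phi$ and constant $C$ have the following property. For every $s\ge1$, every fixed connected graph with at most $p$ links, all using $\Phi$, and all systems in $\mathcal H_s$, inequality (2) holds with $\sigma=Cs^m$.

The law may depend on $p$ and $m$, but not on $s$. Our objectives are to find one law that achieves (2) in every IFP network, and to compute $\rho^\star(p,m)$.

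## IV. Main Results

Section IV-A constructs the universal link, and Section IV-B computes $\rho^\star$. Sections IV-C and IV-D treat static subnetworks and directed graphs.

### A. A universal link

For $x\in[0,\infty)^p$ define
$$X=\sum_kx_k,\qquad A(x)=\sum_k\int_0^{x_k}g(r)\,dr,\qquad B(x)=\sum_k\int_0^{x_k}g(r)^2dr .$$

**Lemma 3.** Let $\lambda\ge1$, $0<\eta<1$ and $X_0\ge0$. Suppose that every $x$ with $X>X_0$ satisfies
$$\kappa\sqrt{XB(x)}\le\lambda A(x),\qquad \beta\overline\alpha^2B(x)+\Delta\le\eta\,\underline\alpha A(x). \tag{4}$$
Then the network (1), (3) satisfies (2) with $\rho=\frac{\lambda+\eta}{1-\eta}$ and $\sigma=\sqrt{X_0}$.

*Proof.* Fix $T$ and let $x=x(T)$. Since $\dot x_k=e_k^2$, the sector bounds give
$$\|E\|_T^2=X,\qquad\langle V,E\rangle_T\ge\underline\alpha A(x),\qquad\|V\|_T^2\le\overline\alpha^2B(x). \tag{5}$$
Moreover, $u_i^2\le r_i\sum_{k\text{ at }i}v_k^2$. Summing the IFP inequalities therefore yields
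$$\langle V,Z\rangle_T=-\langle U,Y\rangle_T\le\beta\|V\|_T^2+\Delta. \tag{6}$$
If $X\le X_0$, then $\|Z\|_T\le\|\Omega\|_T+\sqrt{X_0}$. If $X>X_0$, then (4)–(6) verify the hypotheses of Lemma 1 for $(V,E,Z)$ on $[0,T]$, and so $\|Z\|_T\le\rho\|\Omega\|_T$. ∎

**Theorem 1.** Let all systems be IFP, and let every link use (3) with
$$g(x)=\frac1{1+\ln(1+x)}. \tag{7}$$
For every $\rho>\kappa$, the network achieves IO consensus with gain $\rho$ under every plugging schedule. The transient depends only on $\rho,p,\beta,\Delta,\underline\alpha,\overline\alpha$. In particular, if each $\phi_k$ is the identity, every $\rho>1$ is a valid gain on every graph.

*Proof.* Let $0<\epsilon<1$ and $L=X^{1-\epsilon}$. Since $1+L\ge(1+X)^{1-\epsilon}$, we have $g(L)\le g(X)/(1-\epsilon)$. Splitting each integral in $B$ at $L$ gives
$$B(x)\le pX^{1-\epsilon}+(1-\epsilon)^{-2}Xg(X)^2 .$$
The number $\epsilon$ is arbitrary and $g$ is decreasing. Hence, uniformly in $x$ as $X\to\infty$,
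$$A(x)\ge Xg(X),\qquad B(x)\le(1+o(1))\,Xg(X)^2. \tag{8}$$
Choose $\lambda>\kappa$ and $\eta\in(0,1)$ with $(\lambda+\eta)/(1-\eta)\le\rho$. By (8), the first inequality in (4) holds for large $X$. So does the second, because $g(X)\to0$ and $Xg(X)\to\infty$. Lemma 3 applies. ∎

**Remark 1.** No link law has gain below one. Take two integrators resting at $1$ and $0$, and let $W=-Y$. The link measures zero and does nothing, so $\|Z\|_T=\|\Omega\|_T=\sqrt T$.

**Remark 2.** If $\Omega$ has finite energy, then so do $Z$, $E$ and $U$, and each $g(x_k(t))$ converges to a positive limit. If instead $e_k$ has infinite energy, then $g(x_k(t))\to0$. Lemma 5 below shows that some decay of this kind is unavoidable.

### B. The exact price of unknown indices

If $\beta>0$ is known, one can take $V=E/(2\beta)$. Then (6) reads $2\langle E,Z\rangle_T\le\|E\|_T^2+4\beta\Delta$, that is,
$$\|Z\|_T^2\le\|\Omega\|_T^2+4\beta\Delta .$$
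An informed designer thus obtains gain one and a transient of order $\sqrt s$. We now determine what is possible without this information.

For $b<1$ and $0<a<\frac12$, define
$$M_b(x)=\sum_{k=1}^p\frac{x_k^{1-b}}{1-b},\qquad \Gamma_p(a)=\max_{x\in[0,\infty)^p\setminus\{0\}}\frac{\sqrt{M_0(x)M_{2a}(x)}}{M_a(x)}. \tag{9}$$
The quotient is continuous and invariant under scaling of $x$, so the maximum exists. It is nondecreasing in $p$. The next lemma is proved in the Appendix.

**Lemma 4.** Let $m>1$ and $a=1/(2m)$.

(i) We have $\Gamma_1(a)=\frac{2m-1}{2\sqrt{m(m-1)}}>1$, and
$$\tfrac12\Gamma_1(a)\,p^{1/(4m-2)}\le\Gamma_p(a)\le\Gamma_1(a)\,p^{1/(4m-2)} .$$

(ii) Let $x$ be a maximiser in (9), normalised so that $1=x_1\ge\dots\ge x_p\ge0$. Put $\theta=M_a(x)/M_{2a}(x)$. Then $\theta<1$, and $x_k^a<\theta$ whenever $x_k<1$.

**Theorem 2.** Let $m>1$ and $a=1/(2m)$. Let all systems be IFP, and let every link use (3) with
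$$g(x)=(1+x)^{-a}. \tag{10}$$
For every $\rho>\kappa\Gamma_p(a)$ and every plugging schedule, (2) holds with
$$\sigma=C\big(\Delta+p+p\beta^{2m-1}\big)^{m/(2m-1)},$$
where $C$ depends only on $m$, $\underline\alpha$, $\overline\alpha$ and $\rho/\Gamma_p(a)$.

*Proof.* Choose $\lambda>\kappa\Gamma_p(a)$ and $\eta\in(0,1)$ with $\lambda(1+\eta)/(1-\eta)\le\rho$. Both $\lambda/\Gamma_p(a)$ and $\eta$ can be chosen in terms of the listed quantities.

Put $S=\sum_kx_k^{1-a}$. Subadditivity and Jensen's inequality give
$$X\le S^{1/(1-a)},\qquad\sum_kx_k^{1-2a}\le S\,(p/S)^{a/(1-a)}. \tag{11}$$
Integration of (10) gives $A(x)\ge M_a(x)-2p$ and $B(x)\le M_{2a}(x)$. Also, $M_a(x)\ge S$.

It follows that $\sqrt{XB(x)}\le\Gamma_p(a)M_a(x)$. Hence the first inequality in (4) holds once $S\ge C_1p$, where we take $C_1\ge4$. For such $S$ we have $A(x)\ge S/2$. By (11), the second inequality in (4) then holds once
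$$S\ge C_2\big(\Delta+p\beta^{(1-a)/a}\big).$$
Since $S\ge X^{1-a}$, Lemma 3 applies with
$$X_0=\big[C_3\big(\Delta+p+p\beta^{(1-a)/a}\big)\big]^{1/(1-a)} .$$
Substituting $a=1/(2m)$ proves the claim. ∎

We turn to the converse. For an arbitrary link law $\Phi$, define
$$v=\Phi\mathbf 1,\qquad Q(t)=\|v\|_t^2 .$$
Let $\sigma_\Phi(s)\in[0,\infty]$ be the supremum of $\|y_1-y_2\|_T$ over all $T$ and all noise-free solutions of two systems in $\mathcal H_s$ joined by $\Phi$. The next lemma shows that a link that stays strong for too long has a large transient.

**Lemma 5.** Suppose that $Q(t)\ge bt^q$ for all $t\ge\tau_0$, where $b,\tau_0>0$ and $0<q\le1$. Then $\sigma_\Phi(s)\ge\sqrt T$ whenever $s\ge\tau_0/2$ and $T^{1-q}\le bs^2$.

In particular, if $\sigma_\Phi(s)<\infty$ for all $s$, then $\liminf_{t\to\infty}Q(t)/t=0$.

*Proof.* Let $y_2=0$, and let $y_1$ equal one on $[0,T]$ and zero afterwards. Put $u_1=-u_2=-\Phi y_1$. By causality and the Cauchy–Schwarz inequality,
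$$\langle u_1,y_1\rangle_t+s\|u_1\|_t^2\ge sQ(t)-\sqrt{tQ(t)}\qquad(t\le T).$$
For $t\le\tau_0$, the right side is at least $-t/(4s)\ge-\frac12$. For $\tau_0\le t\le T$, it is nonnegative because $s^2Q(t)\ge bs^2t^q\ge t$. After time $T$, the left side is nondecreasing. Lemma 2 therefore realises $(u_1,y_1)$ in $\mathcal H_s$, and we take $H_2=0$. The last assertion follows from the case $q=1$. ∎

**Theorem 3.** Let $m>1$ and $0\le\rho<\Gamma_p(1/(2m))$. Let $\Phi$ be any link law, used on all links of the fixed path with $p$ links. Suppose that (2) holds with gain $\rho$ and a common transient $\sigma_0$ for all choices of systems in $\mathcal H_0$. Then
$$\sigma_\Phi(s)/s^m\to\infty\qquad\text{as }s\to\infty .$$

The idea is that noise can pump energy into a passive system through links that are still strong. The system can later release this energy, as disagreement, through a link that has become weak. A small gain therefore forces the links to weaken slowly, and Lemma 5 applies.

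*Proof.* For fixed $x$, the quotient in (9) is continuous in $a$. We can therefore fix $a<1/(2m)$ with $\rho<\Gamma:=\Gamma_p(a)$. For this $a$, take $x$ and $\theta$ as in Lemma 4(ii), and write $M_b=M_b(x)$. For $\tau>0$ define
$$N(t)=\#\{k:x_k\tau>t\},\qquad G(\tau)=\int_0^\tau N(t)\big((t/\tau)^a-\theta\big)v(t)^2dt .$$
Note that $\int_0^\tau N(t)(t/\tau)^{-b}dt=\tau M_b$. In Steps 1 and 2 we suppose that $G(\tau)\le0$ and derive an upper bound on $\tau$.

*Step 1: choice of a disagreement signal.* Work in $L^2([0,\tau],N(t)\,dt)$, with inner product $\langle\cdot,\cdot\rangle_N$. Let $h\ge0$ be bounded and nonincreasing. The factor $(t/\tau)^a-\theta$ changes sign from negative to positive at $t_*=\theta^{1/a}\tau$. Hence
$$\int_0^\tau Nh^2v^2\big((t/\tau)^a-\theta\big)dt\le h(t_*)^2G(\tau)\le0 .$$
A weighted Cauchy–Schwarz inequality, as in the usual proof of Hardy's inequality, now gives
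$$\langle\mathbf 1,hv\rangle_N^2\le\tau M_a\int_0^\tau Nh^2v^2(t/\tau)^a\,dt\le\tau M_a\theta\,\|hv\|_N^2=\frac{\|\mathbf 1\|_N^2\,\|hv\|_N^2}{\Gamma^2}. \tag{12}$$

Let $\mathcal K$ be the closure of the convex cone of all such products $hv$. Let $f$ be the projection of $\mathbf 1$ onto $\mathcal K$. Then
$$\langle\mathbf 1-f,f\rangle_N=0,\qquad\langle\mathbf 1-f,f'\rangle_N\le0\quad\forall f'\in\mathcal K .$$
Inequality (12) extends to $\mathcal K$ by continuity. Thus $c:=\|f\|_N/\|\mathbf 1\|_N\le1/\Gamma<1$.

Put $z=(\mathbf 1-f)/(1-c^2)$. Then $\langle\mathbf 1,z\rangle_N=\|\mathbf 1\|_N^2=(1-c^2)\|z\|_N^2$. Consequently,
$$\|z\|_N\ge\sqrt\tau,\qquad\|\mathbf 1-z\|_N=c\|z\|_N,\qquad\int_0^tNvz\,dt'\le0\quad(0\le t\le\tau). \tag{13}$$
The last inequality is obtained by taking $h$ to be the indicator function of $[0,t]$.

*Step 2: realisation on the path.* Let link $k$ have positive end $k$ and negative end $k+1$. For $i=1,\dots,p+1$, prescribe
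$$y_i=(N-i+1)_+\,z,\qquad w_i=(N-i+1)_+\,(1-z),$$
with both signals zero after time $\tau$. Then $e_k(t)=1$ for $t<x_k\tau$, and $e_k(t)=0$ afterwards. Define $v_k=\Phi e_k$ and $U=-DV$. By causality, $v_k(t)=v(t)$ whenever $k\le N(t)$.

If $2\le i\le N(t)$, then $u_i(t)=v_{i-1}(t)-v_i(t)=0$. If $i>N(t)$, then $y_i(t)=0$. Hence $u_iy_i\equiv0$ for all $i\ge2$, whatever the links do after their inputs vanish. At node $1$ we have $u_1y_1=-Nvz$, whose running integral is nonnegative by (13).

Lemma 2 now provides systems in $\mathcal H_0$ for which these signals form a solution. For this solution, $\|Z\|_\tau=\|z\|_N$ and $\|\Omega\|_\tau=\|\mathbf 1-z\|_N$. By (2) and (13),
$$\sigma_0\ge(1-\rho c)\|z\|_N\ge(1-\rho/\Gamma)\sqrt\tau .$$
This fails for large $\tau$. Therefore there is $\tau_0>0$ such that
$$G(\tau)>0\qquad\forall\tau\ge\tau_0. \tag{14}$$

*Step 3: growth of $Q$.* Integration by parts gives
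$$G(\tau)=\sum_k\Big[(x_k^a-\theta)\,Q(x_k\tau)-a\int_0^{x_k}\xi^{a-1}Q(\xi\tau)\,d\xi\Big].$$
Let $\ell\ge1$ be the number of indices with $x_k=1$. By Lemma 4(ii), these are the only indices for which $x_k^a-\theta$ is positive. Hence
$$G(\tau)=\ell(1-\theta)\Big[Q(\tau)-\int_{(0,1)}Q(\xi\tau)\,\mu(d\xi)\Big], \tag{15}$$
where $\mu$ is a finite positive measure that depends only on $a$ and $x$.

Identity (15) holds for every $v\in\mathbf L_{2e}$. For the particular signal $t^{-a}$, its left side at $\tau=1$ is $M_a-\theta M_{2a}=0$. This shows that $\int\xi^{1-2a}\mu(d\xi)=1$.

Fix $q$ with $1-1/m<q<1-2a$. Then $\int\xi^q\mu(d\xi)>1$, so there is $\epsilon\in(0,1)$ with
$$\int_{[\epsilon,1)}\xi^q\mu(d\xi)\ge1 .$$
By (14), $Q(\tau_0)>0$. Thus the minimum $b$ of $Q(t)/t^q$ over $[\tau_0,\tau_0/\epsilon]$ is positive.

We claim that $Q(t)\ge bt^q$ for all $t\ge\tau_0$. Suppose this fails at $t_1$, and let $\tau$ minimise $Q(t)/t^q$ over $[\tau_0,t_1]$. Then $\tau>\tau_0/\epsilon$, so $Q(\xi\tau)\ge\xi^qQ(\tau)$ for all $\xi\in[\epsilon,1)$. Now (15) gives $G(\tau)\le0$, contradicting (14).

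*Step 4: conclusion.* Lemma 5 gives $\sigma_\Phi(s)\ge(bs^2)^{1/(2-2q)}$ for all large $s$. Since $1/(1-q)>m$, the theorem follows. ∎

**Corollary 1 (exact trade-off).** For every $p\ge1$,
$$\rho^\star(p,m)=\begin{cases}\infty,&0<m\le1,\\[2pt] \Gamma_p\big(\tfrac1{2m}\big),&m>1.\end{cases}$$
For $m>1$, the law (3), (10) with $\phi_k$ equal to the identity achieves every gain above $\rho^\star(p,m)$, simultaneously for all $p$.

*Proof.* Let $m>1$. In Definition 3 we have $\beta\le2ps$ and $\Delta\le p+1$, so Theorem 2 gives the upper bound. Conversely, a law admitted by Definition 3 has $\sigma_\Phi(s)\le Cs^m$ for $s\ge1$. It also has a common transient on $\mathcal H_0\subset\mathcal H_1$. Theorem 3 gives the lower bound.

Finally, $\rho^\star$ is nonincreasing in $m$, and $\Gamma_p(1/(2m))\to\infty$ as $m\downarrow1$. This settles the case $m\le1$. ∎

**Remark 3.** By Lemma 4(i), $\Gamma_p(a)\to\infty$ as $p\to\infty$. Hence any law that meets the hypothesis of Theorem 3 with one gain on all paths has $\sigma_\Phi(s)$ growing faster than every power of $s$. This applies to (7). A size-independent gain and a polynomial transient are each attainable, but no link law attains both.

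### C. Subnetworks with static internal couplings

Suppose now that any number of existing subnetworks keep their static couplings, and that only the interface links adapt. As in [1], assume that each internal link $k=(i,j)$ satisfies
$$\frac1{\overline\alpha_k}+\nu_i+\nu_j-(r_i^0-1)|\nu_i|-(r_j^0-1)|\nu_j|>0, \tag{16}$$
where $r_i^0$ counts internal links only.

**Theorem 4.** (i) Let all systems be IFP, and let the internal links satisfy (16). Let the interface links be placed arbitrarily and use (3), (7). Then there is a constant $C$, depending on the network, such that every solution satisfies
$$\|Z\|_T\le C\,(1+\|\Omega\|_T)\sqrt{\ln(2+\|\Omega\|_T)}\qquad\forall T\ge0 .$$

(ii) Let $\Phi$ be any link law with $\sigma_\Phi(s)<\infty$ for all $s$. Consider the three-node path with one static identity link and one link $\Phi$. No pair $(\rho,\sigma)$ satisfies (2) for all systems in $\mathcal H_0$.

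*Proof.* (i) Split $V=(V_0,V_1)$ and $D=[D_0\ D_1]$ into internal and interface parts. Put $\Psi=\mathrm{diag}\{\nu_i\}$, and let $\Lambda=\mathrm{diag}\{1/\overline\alpha_k\}$ over the internal links. By (16), the symmetric matrix $D_0^\top\Psi D_0+\Lambda$ is strictly diagonally dominant with positive diagonal. It is therefore positive definite, as observed in [2].

Let $X$ be the sum of the interface states at time $T$. Unplugged links have $v_k=0$, so $U=-DV$. The sector bounds, the IFP inequalities and Young's inequality give, for some $\epsilon>0$,
$$\langle V,\Omega\rangle_T=\langle V,E\rangle_T+\langle U,Y\rangle_T\ge2\epsilon\|V_0\|_T^2-C_1\|V_1\|_T^2+\underline\alpha Xg(X)-\Delta .$$
The left side is at most $\epsilon\|V\|_T^2+\|\Omega\|_T^2/(4\epsilon)$. By (5) and (8), $\|V_1\|_T^2$ is bounded for bounded $X$ and is $o(Xg(X))$ as $X\to\infty$. Hence
$$\|V_0\|_T^2+Xg(X)\le C_2(1+\|\Omega\|_T^2).$$
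Since $Xg(X)\ge\sqrt X$ for large $X$, it follows that $1/g(X)\le C_3\ln(2+\|\Omega\|_T)$. Therefore
$$X\le C_2C_3(1+\|\Omega\|_T^2)\ln(2+\|\Omega\|_T).$$
The claim follows from $\|Z\|_T\le\|\Omega\|_T+\|V_0\|_T/\underline\alpha+\sqrt X$.

(ii) Join node $1$ to node $2$ by the static link and to node $3$ by $\Phi$, with node $1$ the positive end of both. Fix $T>1$ and put $L=(TQ(T))^{1/4}$. Prescribe the following signals.

- On $[0,1]$, take $Y=(L,0,0)$ and choose $W$ so that $e_{13}=1$ and $e_{12}=-L-v$.
- On $(1,T]$, take $Y=(1,1,0)$ and $W=0$.
- After $T$, take $Y=W=0$.

Then $u_2y_2=u_3y_3\equiv0$. Node $1$ has $u_1=L$ on $[0,1]$, so it absorbs the energy $L^2$. Afterwards it releases at most $\sqrt{TQ(T)}=L^2$. Lemma 2 realises this solution in $\mathcal H_0$.

We have $\|Z\|_T\ge\sqrt{T-1}$ and $\|\Omega\|_T\le3L+1+\sqrt{Q(1)}$. By Lemma 5, $L/\sqrt T\to0$ along some sequence $T\to\infty$. This contradicts (2) for any fixed $\rho$ and $\sigma$. ∎

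**Remark 4.** Part (i) needs neither the interface inequality nor the non-adjacency assumption of [1]. Finite-energy noise still produces finite-energy disagreement, but the bound is slightly superlinear. Part (ii) shows that some superlinear loss is unavoidable. This is why Theorem 1 adapts every link.

### D. Directed graphs and delays

Consider a fixed strongly connected directed graph. Node $i$ hears each of its $r_i$ neighbours $j\in\mathcal N_i$ with an unknown constant delay $h_{ij}>0$. Put $\tilde y_i=y_i+w_i$, and let all signals vanish at negative times. Each node transmits one additional scalar $\bar x_i$, without noise and with the same delay, and applies
$$\begin{aligned}
e_{ij}(t)&=\tilde y_i(t)-\tilde y_j(t-h_{ij}),& x_i(t)&=\sum_{j\in\mathcal N_i}\|e_{ij}\|_t^2,\\
\bar x_i(t)&=\max\Big\{x_i(t),\ \max_{j\in\mathcal N_i}\bar x_j(t-h_{ij})\Big\},\quad& u_i&=-g(\bar x_i)\sum_{j\in\mathcal N_i}e_{ij}.
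\end{aligned} \tag{17}$$

**Theorem 5.** Let all systems be IFP, and let $g$ be given by (7). There are constants $\rho,\sigma$, depending on the network, such that every solution of (17) satisfies
$$\|y_i-y_j(\cdot-h_{ij})\|_T\le\rho\|W\|_T+\sigma\qquad\forall i,\ \forall j\in\mathcal N_i,\ \forall T\ge0 .$$

*Proof.* We use the standard weighting for strongly connected graphs [3], [7]. The Laplacian has a positive left null vector $\pi$, so that $\pi_jr_j=\sum_{i:\,j\in\mathcal N_i}\pi_i$.

Write $g_i=g(\bar x_i)$. By (17), $g_i(t)\le g_j(t-h_{ij})$. Hence
$$\int_0^Tg_i(t)\,\tilde y_j(t-h_{ij})^2dt\le\int_0^Tg_j\,\tilde y_j^2\,dt .$$
Multiply the identity $2\tilde y_ie_{ij}=e_{ij}^2+\tilde y_i^2-\tilde y_j(\cdot-h_{ij})^2$ by $\pi_ig_i$, integrate, and sum over all arcs. The last two terms contribute a nonnegative total. With $X=\sum_ix_i(T)$, we have $\bar x_i\le X$ on $[0,T]$. Therefore
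$$-2\sum_i\pi_i\langle u_i,\tilde y_i\rangle_T\ge\big(\min_i\pi_i\big)\,Xg(X).$$

On the other hand,
$$-\langle u_i,\tilde y_i\rangle_T\le|\nu_i|\|u_i\|_T^2+|\delta_i|+\|u_i\|_T\|w_i\|_T .$$
Since $\bar x_i\ge x_i$, we also have $\|u_i\|_T^2\le r_i\int_0^{x_i(T)}g(r)^2dr$. By (8), for large $X$,
$$Xg(X)\le C\big(1+Xg(X)^2+\sqrt X\,g(X)\|W\|_T\big).$$
Beyond a fixed threshold $X_0$, the first two terms on the right are together at most $\frac12Xg(X)$. Hence $\sqrt X\le2C\|W\|_T+\sqrt{X_0}$ in all cases. Finally, $\|y_i-y_j(\cdot-h_{ij})\|_T\le\sqrt X+2\|W\|_T$. ∎

## V. Example

Consider delayed integrators $\dot y_i(t)=u_i(t-h_i)$ with unknown $h_i>0$, on a fixed connected undirected graph. They are IFP with $\nu_i=-h_i$ [3, Lemma 12]. No constant coupling gain $\alpha>0$ works for all delays. For two systems with equal delay $h$, the difference obeys $\dot z(t)=-2\alpha z(t-h)$, which is unstable when $\alpha h>\pi/4$.

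Now let every link use
$$v_k=(1+x_k)^{-1/4}e_k,\qquad\dot x_k=e_k^2 ,$$
which is the case $m=2$ of Theorem 2. Solutions exist for all time by the method of steps. For all delays, IO consensus holds with every gain above $\frac3{2\sqrt2}\,p^{1/6}$. If the noise has finite energy, then $Z$ and $\dot Z$ are square integrable, so $Z(t)\to0$.

The same link serves the seven systems and eight links in the example of [1]. Every gain above $1.5$ is valid, wherever the two interface links are attached, and no index has to be computed.

For $p=10^6$, every gain above $10.61$ is valid. By Corollary 1 and Lemma 4, no link law with an $O(s^2)$ transient can guarantee a gain below $5.3$ over all IFP networks of that size.

## VI. Conclusion

A one-state law on every link gives IO consensus in every undirected network of scalar IFP systems, with no knowledge of the systems or the graph. For identical non-communicating links, the cost of this universality was determined exactly. A transient of order $s^m$ is compatible with a finite gain precisely when $m>1$, and the optimal gain is then $\Gamma_p(1/(2m))$.

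The lower bounds use nonlinear time-varying systems, which the IFP class permits. It remains open whether the trade-off improves for linear time-invariant systems, or when neighbouring links may exchange their states.

## Appendix

*Proof of Lemma 1.* Put $z'=z-\eta e$ and $e'=(1-\eta)e$, so that $e'-z'=e-z$. We have $\langle v,z'\rangle\le0<\langle v,e'\rangle$. The component of $e'$ orthogonal to $v$ has norm at most $\sqrt{1-\lambda^{-2}}\,\|e'\|$. Hence
$$\|e-z\|^2\ge\|e'\|^2+\|z'\|^2-2\sqrt{1-\lambda^{-2}}\,\|e'\|\|z'\|\ge\lambda^{-2}\|z'\|^2 .$$
The claim follows from $(1-\eta)z=z'+\eta(e-z)$. ∎

*Proof of Lemma 2.* We use an energy tank, a device familiar from teleoperation [15]. Define $y=Hu$ by
$$y=y^*\min\{1,(2S)_+\},\qquad\dot S=uy+su^2,\qquad S(0)=1 .$$
The right side of the differential equation is globally Lipschitz in $S$, with the locally integrable constant $2|uy^*|$. Thus $H$ is a well-defined causal operator on $\mathbf L_{2e}$.

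Since $\dot S\ge0$ wherever $S\le0$, the state stays nonnegative. This gives $\langle u,y\rangle_T+s\|u\|_T^2\ge-1$, so $H\in\mathcal H_s$. For $u=u^*$, the function $S(t)=1+\langle u^*,y^*\rangle_t+s\|u^*\|_t^2$ is at least $\frac12$ and solves the equation. By uniqueness, $Hu^*=y^*$. ∎

*Proof of Lemma 4.* (i) With $S=\sum_kx_k^{1-a}$, the quotient in (9) equals
$$\frac{1-a}{\sqrt{1-2a}}\cdot\frac{\big(\sum_kx_k\big)^{1/2}\big(\sum_kx_k^{1-2a}\big)^{1/2}}{S}.$$
The first factor is $\Gamma_1(a)$. It exceeds one because $(1-a)^2>1-2a$. By the elementary inequalities (11), the second factor is at most $p^{a/(2-2a)}=p^{1/(4m-2)}$.

For the lower bound, take $x=(p^{1/(1-a)},1,\dots,1)$. Then $\sum_kx_k\ge p^{1/(1-a)}$, $\sum_kx_k^{1-2a}\ge p$ and $S\le2p$.

(ii) We have $M_b=\sum_k\int_0^{x_k}\xi^{-b}d\xi$ with all $x_k\le1$. Hence $M_a<M_{2a}$, that is, $\theta<1$.

The point $x$ maximises the quotient over the whole orthant. Its logarithmic derivative therefore vanishes in every coordinate with $x_k>0$:
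$$\frac1{M_0}+\frac{x_k^{-2a}}{M_{2a}}-\frac{2x_k^{-a}}{M_a}=0 .$$
Thus $x_k^{-a}$ is a root of a fixed quadratic whose roots sum to $2/\theta$. One root is $x_1^{-a}=1$, so the other is $2/\theta-1>1/\theta$. Hence $0<x_k<1$ implies $x_k^a<\theta$. The case $x_k=0$ is immediate. ∎
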